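\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\UR}{\mathcal{UR}_\Sigma}
\newcommand{\HS}{\overline{\mathcal{H}}_\Sigma}
\newcommand{\wf}[2]{\langle #1 : #2\rangle}

\title{A Short Proof of the Tractability of\\
Possibilistic Horn Non-Clausal Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deduction in necessity-valued possibilistic logic comes down to computing
the inconsistency degree of a base. The main result of Imaz on finite Horn
non-clausal bases is that non-clausal unit-resolution obtains this degree,
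and that polynomial time suffices. We give a short, self-contained proof
of both claims.

\emph{Firstly}, a Horn non-clausal formula that is false in a given
interpretation can be shrunk, by resolving with the true propositions, to
a false proposition or to the empty clause.

\emph{Secondly}, if one starts with all propositions false, always shrinks
a heaviest false formula and makes true the proposition obtained, then the
first empty clause derived carries the inconsistency degree. No recursion
over cuts is needed.

\emph{Thirdly}, on a base of size $n$ this strategy makes at most $n^2$
inferences and takes $O(n^3)$ time, weights being compared at unit cost.
If no derivation is required, $O(n^2)$ time is enough, even with shared
sub-formulas.

\medskip
\noindent\textbf{Keywords:} \emph{Possibilistic Logic; Horn; Negation
Normal Form; Unit-Resolution; Inconsistency Degree.}
\end{abstract}

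\section{Introduction}

A possibilistic base attaches a degree of certainty to each of its
formulas. Its inconsistency degree is the highest level of certainty at
which it is contradictory, and entailment reduces to finding that level
\cite{DLP94}. The problem is intractable in general, unless
$\mathrm{P}=\mathrm{NP}$, and polynomial for Horn clauses \cite{Lang00}.

Imaz \cite{Imaz} extended the polynomial case to the class $\HS$ of
\emph{Horn Non-Clausal} (Horn-NC) bases. Here conjunctions and
disjunctions nest freely, provided that no disjunction has positive
literals in two of its disjuncts. His main result has two parts: a
unit-resolution calculus $\UR$ determines the inconsistency degree
$\Inc(\Sigma)$ of every $\Sigma\in\HS$, and this can be done in polynomial
time, estimated at $O(n^5)$ for size $n$. His proof treats a propositional
sub-calculus, lifts it to weighted bases, verifies an invariant of a
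recursion \textbf{Find} over cuts, and then counts the derivable formulas
and the recursive calls.\footnote{Statement numbers and comments on proofs
refer to the arXiv text of November 2021. We have not examined the proofs
in the journal version.}

We obtain both parts from one lemma and one loop. The loop keeps the set
$M$ of propositions derived so far, reads it as an interpretation, and
never modifies the base.

\textbf{Firstly}, one inference turns a Horn-NC formula false in $M$ into
a smaller one false in $M$, unless the formula is already a proposition or
$\bot$ (Lemma~\ref{lem:shrink}). So every false formula yields either a
new member of $M$ or a refutation.

\textbf{Secondly}, whatever $M$ is, a heaviest formula false in $M$ weighs
at least $\Inc(\Sigma)$. A refutation built from such formulas therefore
weighs at least $\Inc(\Sigma)$, and by soundness it cannot weigh more.

\textbf{Thirdly}, $M$ grows at most $n$ times and a formula shrinks fewer
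than $n$ times. This gives at most $n^2$ inferences and $O(n^3)$ time,
with unit-cost comparisons of weights (Theorem~\ref{th:main}).

Sections~\ref{sec:nc} and~\ref{sec:poss} fix the notation.
Section~\ref{sec:calc} recalls the calculus and gives the loop, which
Section~\ref{sec:ex} illustrates. All proofs are in
Section~\ref{sec:proofs}; they rely on no cited result.
Section~\ref{sec:rel} discusses earlier work and
Section~\ref{sec:concl} concludes.

\section{Propositional Horn Non-Clausal Formulas}\label{sec:nc}

We use the prefix notation of \cite{Imaz}.

\begin{definition}
A \emph{literal} is a proposition $P$ (positive) or its negation $\neg P$
(negative). A \emph{formula} is a literal, a conjunction
$\{\wedge\ \varphi_1\ldots\varphi_k\}$ or a disjunction
$(\vee\ \varphi_1\ldots\varphi_k)$ of $k\ge0$ formulas. The constants are
$\bot=(\vee)$ and $\top=\{\wedge\}$.
\end{definition}

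A formula is thus a tree whose \emph{leaves} are literals and constants.
Its \emph{size} is the number of occurrences of propositions and
connectives, $\neg$ included. For instance, $\neg P$ has size $2$ and
$\bot$ has size $1$.

We identify an interpretation with the set $M$ of propositions that it
makes true, and we say that a formula is \emph{true} or \emph{false in}
$M$. The symbol $\models$ denotes classical consequence.

\begin{definition}
A formula is \emph{negative} if it has no positive literal. It is
\emph{Horn-NC} if each disjunction in it has at most one non-negative
disjunct.
\end{definition}

\section{The Possibilistic Class $\HS$}\label{sec:poss}

\begin{definition}
A \emph{base} $\Sigma$ is a finite set of pairs $\wf{\varphi}{\alpha}$,
where $\varphi$ is a formula and $\alpha\in(0,1]$ is its \emph{weight}.
The class $\HS$ consists of the bases all of whose formulas are Horn-NC.
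The size of a base is the sum of the sizes of its formulas.
\end{definition}

\begin{definition}
The \emph{$\alpha$-cut} and the \emph{inconsistency degree} of $\Sigma$ are
\begin{align*}
\Sigma_{\ge\alpha}&=\{\varphi \mid \wf{\varphi}{\beta}\in\Sigma,\
\beta\ge\alpha\},\\
\Inc(\Sigma)&=\max\{\alpha\in(0,1] \mid \Sigma_{\ge\alpha}
\text{ is inconsistent}\},
\end{align*}
with $\Inc(\Sigma)=0$ when all cuts are consistent.
\end{definition}

\noindent\textbf{Remark.} Our algorithms only copy and compare weights,
and we charge unit time for these operations. For rational weights the
bit complexity is therefore polynomial as well.

\section{Non-Clausal Unit-Resolution}\label{sec:calc}

\subsection{The Rules of $\UR$}

Take an occurrence in $\varphi$ of the complement $\neg\ell$ of a literal
$\ell$. Climb from it as long as the parent is a conjunction, and let
$\mathcal C$ be the sub-formula reached. Either $\mathcal C$ is a
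disjunct, and we let $\varphi'$ be $\varphi$ with that disjunct deleted,
or $\mathcal C=\varphi$, and we let $\varphi'=\bot$. Since $\mathcal C$ is
false whenever $\ell$ is true,
\begin{equation}\label{eq:same}
\varphi \text{ and } \varphi' \text{ have the same truth value whenever }
\ell \text{ is true.}
\end{equation}

\begin{definition}[{\cite[Section 5]{Imaz}}]
The main rule of the calculus $\UR$ is
\[
\frac{\wf{\ell}{\alpha}\qquad\wf{\varphi}{\beta}}
{\wf{\varphi'}{\min\{\alpha,\beta\}}}\ \ \mathrm{UR}_\Sigma .
\]
We also use four rules that have one premise and keep its weight:
\begin{itemize}
\item $\bot\vee$: delete a disjunct $\bot$.
\item $\bot\wedge$: replace by $\bot$ a conjunction having a conjunct $\bot$.
\item $\odot\phi$: replace $(\vee\ \psi)$ or $\{\wedge\ \psi\}$ by $\psi$.
\item MinD: if the whole formula is a conjunction, infer any of its conjuncts.
\end{itemize}
The calculus has three more rules, which we never apply. Rule $\odot\odot$
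flattens nested equal connectives, keeping the weight. Rule
$\mathrm{UR}_P$ infers $\wf{\varphi'}{\alpha}$ from
$\wf{\ell\wedge\varphi}{\alpha}$. Rule MaxN infers
$\wf{\varphi}{\max\{\alpha,\beta\}}$ from $\wf{\varphi}{\alpha}$ and
$\wf{\varphi}{\beta}$. We write $\vdash$ for derivability in $\UR$.
\end{definition}

\noindent\textbf{Remark.} The sub-formula $\mathcal C$ is the one denoted
$\mathcal C(\neg\ell)$ in \cite{Imaz}. The two outermost cases, namely
$\mathcal C=\varphi$ and $\odot\phi$ at the root, are implicit there; they
are applied in Examples 6.1, 6.5 and 6.6 of that paper.

\subsection{Finding $\Inc(\Sigma)$ with One Refutation}

Suppose that a unit $\wf{P}{\gamma_P}$ has been stored for each $P\in M$.
Let $\varphi$ be a Horn-NC formula that is false in $M$ and is neither
$\bot$ nor a proposition. A \emph{shrinking step} on $\wf{\varphi}{\beta}$
is the following:
\begin{enumerate}
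\item[(a)] if $\varphi$ has a leaf $\neg P$ with $P\in M$, apply
$\mathrm{UR}_\Sigma$ to that leaf and $\wf{P}{\gamma_P}$;
\item[(b)] otherwise, if $\varphi$ has a leaf $\bot$, apply $\bot\vee$ or
$\bot\wedge$ at its parent;
\item[(c)] otherwise, pass to an immediate sub-formula of $\varphi$ that
is false in $M$, keeping the weight.
\end{enumerate}
Lemma~\ref{lem:shrink} shows that (c) is a legal inference. The algorithm
starts with $M=\emptyset$.

\medskip
\noindent\textbf{Greedy($\Sigma$)}
\begin{enumerate}
\item[(1)] If all formulas of $\Sigma$ are true in $M$, return $0$.
Otherwise \emph{select}, among the members of $\Sigma$ false in $M$, one
of greatest weight.
\item[(2)] Shrink a copy of it until it becomes $\wf{\lambda}{\gamma}$,
where $\lambda$ is $\bot$ or a proposition.
\item[(3)] If $\lambda=\bot$, return $\gamma$. Otherwise store
$\wf{\lambda}{\gamma}$, add $\lambda$ to $M$ and go to (1).
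\end{enumerate}

\section{Illustrative Examples}\label{sec:ex}

\begin{example}
Let $\varphi=(\vee\ \{\wedge\ \neg P\ \neg S\}\ \{\wedge\ Q\ (\vee\ \neg
Q\ R)\})$ and
\[
\Sigma=\{\,\wf{P}{.9},\ \wf{(\vee\ \neg Q\ \neg R)}{.8},\
\wf{\varphi}{.7},\ \wf{\neg P}{.2}\,\}.
\]
\begin{itemize}
\item $M=\emptyset$. Only $\wf{P}{.9}$ is false, and it is stored.
\item $M=\{P\}$. Both $\varphi$ and $\neg P$ are false. The heavier one,
$\varphi$, gives $\wf{Q}{.7}$:
\[
\varphi\ \leadsto\ (\vee\ \{\wedge\ Q\ (\vee\ \neg Q\ R)\})\ \leadsto\
\{\wedge\ Q\ (\vee\ \neg Q\ R)\}\ \leadsto\ Q .
\]
\item $M=\{P,Q\}$. Again $\varphi$ is selected. Two steps (a) give
$(\vee\ \{\wedge\ Q\ (\vee\ R)\})$, and three steps (c) give $\wf{R}{.7}$.
\item $M=\{P,Q,R\}$. Now $(\vee\ \neg Q\ \neg R)$ is selected, and two
steps (a) give $\wf{\bot}{.7}$.
\end{itemize}
Hence $\Inc(\Sigma)=.7$. The refutation of weight $.2$ is never built.
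\end{example}

The second example shows why a bound on the number of inferences has to
refer to a strategy.

\begin{example}\label{ex:exp}
From $\wf{P_1}{1},\ldots,\wf{P_k}{1}$ and
$\wf{(\vee\ \neg P_1\ldots\neg P_k\ Q)}{1}$, rule $\mathrm{UR}_\Sigma$ can
delete any subset of the $\neg P_i$. So $2^k$ different clauses are
derivable.
\end{example}

\section{Correctness and Polynomiality}\label{sec:proofs}

We prove soundness, then the shrinking lemma, and then the main theorem.

\begin{proposition}\label{prop:sound}
If $\Sigma\vdash\wf{\psi}{\gamma}$ then $\Sigma_{\ge\gamma}\models\psi$.
In particular, $\Sigma\vdash\wf{\bot}{\gamma}$ implies
$\gamma\le\Inc(\Sigma)$.
\end{proposition}

\begin{proof}
In each rule, the conclusion is a classical consequence of those premises
that weigh at least as much as it does. This is \eqref{eq:same} for
$\mathrm{UR}_\Sigma$ and $\mathrm{UR}_P$, and it is immediate for the
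other rules. The claim follows by induction on the derivation.
\end{proof}

\begin{lemma}\label{lem:shrink}
Let $\varphi$ be Horn-NC, false in $M$, and neither $\bot$ nor a
proposition. Then the shrinking step is an inference of $\UR$, and it
yields a smaller Horn-NC formula that is false in $M$.
\end{lemma}

\begin{proof}
Steps (a) and (b) delete a disjunct or replace a sub-formula of size at
least $2$ by $\bot$. The result is smaller, and it is Horn-NC because no
disjunct gains a positive literal. It is still false in $M$, by
\eqref{eq:same} in case (a) and by equivalence in case (b).

In case (c) the only false leaves are positive literals. A formula whose
leaves are all true is true, so \emph{every false sub-formula of $\varphi$
is non-negative}. As $\varphi$ is false and is not a proposition, it is
not a leaf. If it is a conjunction, it has a false conjunct, which MinD
extracts. If it is a disjunction, all its disjuncts are false, hence
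non-negative. So there is just one, which $\odot\phi$ extracts. In both
cases we get a proper sub-formula, which is smaller and Horn-NC.
\end{proof}

\begin{theorem}\label{th:main}
Let $\Sigma\in\HS$ have size $n$. Then \textup{\textbf{Greedy}} returns
$\Inc(\Sigma)$, after at most $n^2$ inferences of $\UR$ and in $O(n^3)$
time. Moreover, $\UR$ derives some $\wf{\bot}{\gamma}$ from $\Sigma$ if
and only if $\Sigma$ is inconsistent, and in that case
\[
\Inc(\Sigma)=\max\{\gamma\mid\Sigma\vdash\wf{\bot}{\gamma}\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shrink}, step (2) ends after fewer than $n$ inferences
with $\lambda$ false in $M$. So every round but the last adds a new
proposition to $M$, and there are at most $n+1$ rounds and at most $n^2$
inferences. Each selection and each inference takes $O(n)$ time, by
evaluating the formulas bottom-up in $M$.

Put $\delta=\Inc(\Sigma)$. If $\delta=0$, then no $\wf{\bot}{\gamma}$ is
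derivable, by Proposition~\ref{prop:sound}, and so $0$ is returned.

If $\delta>0$, then $\Sigma_{\ge\delta}$ is inconsistent, so one of its
formulas is false in $M$, whatever $M$ is. Hence step (1) never returns,
and it always selects a weight at least $\delta$. The run therefore ends
with some $\wf{\bot}{\gamma}$. Every weight produced is a minimum of
selected weights, so $\gamma\ge\delta$. By Proposition~\ref{prop:sound},
no refutation weighs more than $\delta$. Thus $\gamma=\delta$, and this
is the maximum.
\end{proof}

This completes the proof of the main result. We add two complements. The
first recovers the correctness of the procedure \textbf{Find} of
\cite{Imaz}. As long as some $\wf{\bot}{\gamma}$ is derivable from the
current base, \textbf{Find} derives one and discards all formulas of
weight at most $\gamma$. It returns the last $\gamma$, or $0$ if there was
none.

\begin{corollary}
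On $\Sigma\in\HS$, \textup{\textbf{Find}} returns $\Inc(\Sigma)$ however
the refutations are chosen. If \textup{\textbf{Greedy}} supplies them, it
is run at most twice.
\end{corollary}

\begin{proof}
The successive values $\gamma$ are strictly increasing weights of
$\Sigma$, so some $\alpha$ is returned. Soundness gives
$\alpha\le\Inc(\Sigma)$. The members of $\Sigma$ heavier than $\alpha$
have no refutation, so they are consistent by Theorem~\ref{th:main}, and
$\Inc(\Sigma)\le\alpha$. With \textbf{Greedy}, the first refutation
already weighs $\Inc(\Sigma)$, so a second run finds none.
\end{proof}

The second complement dispenses with the calculus when only the degree is
wanted. It also covers bases stored as directed acyclic graphs (DAGs), for
which $n$ counts nodes, arcs and weighted roots.

\begin{proposition}\label{prop:walk}
For $\Sigma\in\HS$ of size $n$, given by trees or by a DAG,
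$\Inc(\Sigma)$ is computable in $O(n^2)$ time.
\end{proposition}

\begin{proof}
Replace step (2) as follows. Walk from the selected formula down to a leaf
through sub-formulas false in $M$, taking at each disjunction the
non-negative disjunct if there is one. Let $\lambda$ be this leaf if it is
a proposition, and $\bot$ otherwise. Let $\gamma$ be the least weight
selected so far. There are again at most $n+1$ rounds, and each now costs
$O(n)$. The argument of Theorem~\ref{th:main} shows that $\Inc(\Sigma)$ is
returned, once we have checked that $\Sigma_{\ge\gamma}\models\lambda$.

Let $N$ be a model of $\Sigma_{\ge\gamma}$. The selected formula is true
in $N$, and $M\subseteq N$ by induction on the rounds. So negative
formulas false in $M$ are false in $N$. This applies to all the disjuncts
that the walk leaves aside, and hence every formula on the walk is true in
$N$. The final leaf is false in $M$ and true in $N$, so it is a
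proposition, namely $\lambda$.
\end{proof}

\noindent\textbf{Remark.} The proof of Theorem~\ref{th:main} itself
applies to DAGs if an edit of a shared node counts as one inference.
Indeed, such an edit makes the same change at every occurrence of the
node, and each shrinking step still reduces the graph below the root.

\section{Related and Future Work}\label{sec:rel}

$\Box$ \underline{Horn non-clausal classes.}
The class $\HS$, the calculus and the result reproved here are due to Imaz
\cite{Imaz}, who treated the propositional and regular many-valued cases
in \cite{ImazProp,ImazMV}. Altamirano and Escalada-Imaz \cite{AE00} had
given linear algorithms for narrower Horn-like classes without weights.
The closest argument to Lemma~\ref{lem:shrink} is that of
\cite[Lemma 7.3]{Imaz}, which uses the truth of negative disjuncts in the
all-false interpretation once no resolution step is left. We apply this
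observation to a single formula and to the current $M$, so the base never
has to be saturated or kept equivalent to the input.

\medskip
\noindent$\Box$ \underline{Counting inferences.}
The bounds in \cite[Propositions 7.6 and 7.7]{Imaz} are deduced from the
assertion that every derived formula is a sub-formula of the input.
Example~\ref{ex:exp} shows that this fails, and that unrestricted
saturation can be exponential. Theorem~\ref{th:main} establishes the bound
$n^2$ stated there for an explicit strategy, and for the entire
computation instead of one call of \textbf{Find}.

\medskip
\noindent$\Box$ \underline{Origin of the ideas.}
Growing a set of forced propositions is the classical treatment of Horn
clauses \cite{HW74,DG84}. Reducing a false formula to a smaller false one
is the pattern of the completeness proofs of Bachmair and Ganzinger
\cite{BG01}. The walk in Proposition~\ref{prop:walk} finds a forbidden
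element in the sense of the linear predicates of Chase and Garg
\cite{CG98}. Handling the best weight first goes back to Dijkstra's
algorithm and its generalization by Knuth \cite{Knuth77}, and ordered
search for optimal possibilistic refutations is discussed in \cite{DLP94}.
Our contribution is to combine these ideas into a short proof for $\HS$.

\medskip
\noindent$\Box$ \underline{Translating into Horn clauses.}
Another natural route to tractability is to name sub-formulas by fresh
literals of suitable signs, in the style of \cite{PG86}, and to run a Horn
solver \cite{DG84} on the cuts. It requires a translation, proofs that the
translation is Horn and preserves the consistency of each cut, and the
correctness of the solver. The completeness of $\UR$ would then still have
to be proved. That route is the one to follow for lower running times; we
do not claim that our bounds are optimal.

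\section{Conclusions}\label{sec:concl}

The completeness of $\UR$ for finite Horn-NC bases and the tractability of
$\HS$ rest on two facts. A false Horn-NC disjunction whose false leaves
are all positive literals has only one disjunct. In an inconsistent base,
a heaviest false formula weighs at least the inconsistency degree. The
first fact keeps the derivation going, and the second makes its first
refutation optimal.

\end{document}
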